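# Nonparametric regression on the entire past of a time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how accurately the expectation of a stationary time series given its entire past can be estimated when neither a functional form nor a finite list of lags is specified. The series takes finitely many values and is an unknown measurable function of unobserved shocks. If it depends on a fixed number of consecutive i.i.d. shocks, the minimax mean squared error is $n^{-1}\exp\{\Theta(\sqrt{\log n})\}$, which is nearly the parametric rate. If the effect of remote i.i.d. shocks dies out exponentially, the minimax error lies between two negative powers of $n$. If the shocks are only $\phi$-mixing, as in Bierens (1987), the minimax error is of exact order $1/\log n$, even for 1-dependent series, and a kernel estimator attains it. The lower bounds use a binary dependent variable and a three-valued regressor. Similar upper bounds hold for Markov shocks with a bounded transition density, and for bounded real signals driven by such shocks and observed with normal errors of known variance.

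## 1 Introduction

Specifying a time series regression involves two choices: a functional form and a list of lags. The kernel method dispenses with the first. Bierens (1987) develops its theory for continuous and discrete regressors, and for series that are $\nu$-stable with respect to a $\phi$-mixing base. This means that each observation is a function of current and past shocks and is well approximated by a function of the recent ones. He concludes by recommending the method for forecasting.

The second choice remains. Bierens's Assumption 4.1.2 requires that a finite vector of regressors deliver the expectation given the entire past. A first-order moving average of normal shocks already violates this requirement. Bierens (1988) returned to the difficulty and sought to exploit the discreteness of recorded data. The question addressed here is what can be achieved if the assumption is dropped and $\nu$-stability is all that is known.

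The outlook seems poor. The regression function has infinitely many arguments, and $\nu$-stability is a condition on the shocks, which need not be recoverable from the data. Even for functions of two consecutive i.i.d. shocks, the best forecast based on $L$ lags can have an excess mean squared error of order $1/L$. A cell-by-cell regression on $n$ observations can support only about $\log n$ lags.

For finite-valued series the answer turns out to depend on the base.

- (I) For functions of $m+1$ consecutive i.i.d. shocks, with $1\le m\le\log n$, the minimax error is $n^{-1}\exp\{\Theta(\sqrt{m\log n})\}$.
- (II) For series that are exponentially $\nu$-stable with respect to an i.i.d. base, it is polynomial in $1/n$.
- (III) For series that are exponentially $\nu$-stable with respect to a base with $\sum\phi(m)^{1/2}$ bounded, it is of order $1/\log n$. The same is true of 1-dependent series.

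The upper bounds hold for every finite set of values, and the lower bounds use six values. No smoothness, invertibility or positivity is assumed, and the shocks may have any dimension. Thus the step from an independent base to a mixing base, which costs little in central limit theory, is decisive for forecasting.

Consistency in mean square is attainable for all finite-valued stationary ergodic series. See Ornstein (1978) and Morvai, Yakowitz and Györfi (1996), and compare Shields (1993) on the absence of universal rates in the related coding problem. Hong and Linton (2016) study kernel regression on infinitely many lags under smoothness conditions on the regression function. Alquier and Wintenberger (2012) compete with a prescribed family of predictors, rather than with the conditional expectation itself.

The closest results are those of Sharan et al. (2018) and Han, Jiang and Wu (2024). The former show that $L$ lags suffice for error $O(1/L)$ when the mutual information between past and future is bounded. This gives logarithmic rates, and we use their argument for the upper bound in (III). The latter obtain the bound $O((k^2+kq)n^{-1}\log n)$ for hidden Markov models with $k$ states and $q$ output values. That bound is void for an unrestricted state space. Our nearly parametric bound covers hidden Markov models on general state spaces, provided the transition density with respect to the invariant law is bounded. To our knowledge, no polynomial rate was previously available for these models or for the classes in (I) and (II).

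It is known that 1-dependent processes need not be functions of finitely many i.i.d. shocks (Aaronson et al. 1989; Burton, Goulet and Meester 1993). Results (I) and (III) measure the statistical size of this distinction.

Two limitations should be stated. The estimator behind (I) and (II) establishes what is statistically possible, but it is not a practical algorithm. Also, we do not determine the exact exponent in (II).

Section 2 states the results for discrete series. Section 3 treats independent and Markov bases, and Section 4 mixing bases. Section 5 deals with continuously distributed observations. The lower bounds are proved in the Appendix.

## 2 The discrete case

### 2.1 Preliminaries

Let $z_t=(y_t,x_t)$ be strictly stationary, with values in a known set $\mathcal A$ of $q\ge2$ elements, and let $|y_t|\le1$. We write $z_{s:t}=(z_s,\dots,z_t)$ and $z_{\le t}=(z_t,z_{t-1},\dots)$. The object of estimation is

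$$g_t=E(y_t\mid x_t,z_{\le t-1}).\tag{2.1.1}$$

An estimator $\hat g$ of $g_{n+1}$ is a function of $z_{1:n}$ and $x_{n+1}$. For a class $\mathcal P$ of processes, put

$$R_n(\mathcal P)=\inf_{\hat g}\ \sup_{\mathcal P}\ E(\hat g-g_{n+1})^2 .\tag{2.1.2}$$

The expectation in (2.1.2) is the excess of the mean squared forecast error of $\hat g$ over that of a forecaster who knows the law of the process and its infinite past.

We assume that

$$z_t=\Psi(w_t,w_{t-1},\dots),\tag{2.1.3}$$

where $\Psi$ is measurable and the *base* $(w_t)$ is a strictly stationary process in a standard Borel space. The base is not observed, and $\Psi$, the space and the law of the base are all unknown. Let

$$\nu(m)=\min_f P\{z_t\ne f(w_{t-m:t})\},\qquad m\ge0.\tag{2.1.4}$$

For $\mathcal A$ in a Euclidean space, this agrees with Bierens's coefficient $E|z_t-E(z_t\mid w_{t-m:t})|^2$ up to factors depending only on $\mathcal A$. If $\nu(m)=0$, we call $(z_t)$ a *moving function of order $m$*.

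The mixing coefficient $\phi(m)$ is the supremum of $|P(E_2\mid E_1)-P(E_2)|$ over $E_1\in\sigma(w_{\le0})$ with $P(E_1)>0$ and $E_2\in\sigma(w_m,w_{m+1},\dots)$. A stationary series is *1-dependent* if $z_{\le-1}$ is independent of $(z_1,z_2,\dots)$.

**Definition 2.1.1.** A *$\Lambda$-base* is a stationary Markov chain $(w_t)$ such that the law of $(w_0,w_1)$ has a density bounded by $\Lambda$ with respect to the product of its marginals.

The 1-bases are the i.i.d. sequences. Appending independent i.i.d. variables to a $\Lambda$-base gives another $\Lambda$-base. Hence a hidden Markov process whose hidden chain is a $\Lambda$-base is a moving function of order 1 of a $\Lambda$-base.

Logarithms are natural unless a base is shown. The symbols $D$, $H$ and $I$ denote Kullback–Leibler divergence, entropy and mutual information. We use their chain rules, convexity, the data processing inequality and Pinsker's inequality $\|P-P'\|_1^2\le2D(P\|P')$, as in Cover and Thomas (2006). Positive constants $c,C$ may change from line to line.

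### 2.2 Results

**Theorem 2.2.1.** *There is an estimator $\hat g$, constructed from $\mathcal A$ and $n$ alone, with the following property. If $(z_t)$ has a $\Lambda$-base, then for $n\ge3$ and every integer $m$ with $1\le m\le\log n$,*

$$E(\hat g-g_{n+1})^2\le C\,\nu(m)\log\frac e{\nu(m)}+\frac1n\exp\{C\sqrt{m\log n}\}.\tag{2.2.1}$$

*The first term is zero if $\nu(m)=0$, and $C$ depends only on $q$ and $\Lambda$.*

The proof gives the same bound for the Kullback–Leibler error in estimating the whole conditional distribution of $z_{n+1}$.

The next condition is needed only for lower bounds.

**Assumption 2.2.1.** The set $\mathcal A$ contains $\{-1,1\}\times\{0,1,2\}$.

Fix $\Lambda\ge1$, $A\ge1$, $\rho>0$ and $a\ge1$. In the next two theorems, the constants and the threshold for $n$ depend only on these parameters and on $q$.

**Theorem 2.2.2.** *Let Assumption 2.2.1 hold and let $n$ be sufficiently large.*

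(I) *If $\mathcal P$ consists of the moving functions of order $m$ of a $\Lambda$-base, where $1\le m\le\log n$, then*

$$n^{-1}\exp\{c\sqrt{m\log n}\}\le R_n(\mathcal P)\le n^{-1}\exp\{C\sqrt{m\log n}\}.$$

(II) *If $\mathcal P$ consists of the processes with a $\Lambda$-base and $\nu(m)\le Ae^{-\rho m}$ for all $m$, then for some $0<\kappa_1<\kappa_2<1$,*

$$n^{-\kappa_2}\le R_n(\mathcal P)\le n^{-\kappa_1}.$$

(III) *If $\mathcal P$ consists of the processes with a $\Lambda$-base and $\nu(m)\le A(m+1)^{-a}$ for all $m$, then*

$$c(\log n)^{-a}\le R_n(\mathcal P)\le C(\log n)^{-a}\log\log n .$$

*The estimator of Theorem 2.2.1 attains all three upper bounds.*

Now let $\mathcal M$ be the class of processes (2.1.3), with a base that need not be Markov, such that

$$\nu(m)\le Ae^{-\rho m}\ \text{ for all }m,\qquad\sum_{m\ge1}\phi(m)^{1/2}\le A.\tag{2.2.2}$$

This is Bierens's Assumption 4.1.1 with the constants made explicit. Put $L=\lfloor\log n/(4\log q)\rfloor$ and $X_t=(x_t,z_{t-L:t-1})$, and let

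$$\hat g^*=\frac{\sum_{t=L+1}^n y_t\,1\{X_t=X_{n+1}\}}{\sum_{t=L+1}^n1\{X_t=X_{n+1}\}},\tag{2.2.3}$$

with $0/0=0$. This is the Nadaraya–Watson estimator with $L$ lags, a compactly supported kernel and a small window. Compare Bierens (1987, equation 3.1.6).

**Theorem 2.2.3.** *For sufficiently large $n$,*

$$\sup_{\mathcal M}E(\hat g^*-g_{n+1})^2\le C/\log n .$$

*Under Assumption 2.2.1, the subclass $\mathcal M_1\subset\mathcal M$ of 1-dependent processes satisfies $R_n(\mathcal M_1)\ge c/\log n$.*

## 3 The case of an independent or Markov base

The proof of Theorem 2.2.1 has three steps. First, the information that the past of a moving function carries about its recent shocks lies close to a subspace of small dimension. Second, this limits the number of distinguishable laws of the whole sample. Third, a mixture of these laws yields the estimator.

Throughout this section $N=n+1$. We number the letters, so that $\mathcal A=\{1,\dots,q\}$. For use in Section 5 we also allow $\mathcal A=\{1,2,\dots\}$. A *word* is a finite string of letters, and $|u|$ is the length of the word $u$.

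### 3.1 An approximating subspace

**Definition 3.1.1.** For an integer $Q\ge2$, let $\mathcal B_Q$ be the class of processes with values in $\mathcal A\cap\{1,\dots,Q\}$ that are moving functions of some order $m$ of some $\Lambda$-base, where

$$1\le m\le Q,\qquad\Lambda Q_0\le Q,$$

and $Q_0$ is the number of words of length $m$ having positive probability.

Fix such a process. The blocks $W_t=w_{t-m+1:t}$ form a Markov chain, and $z_t$ is a function of $(W_{t-1},W_t)$. Let $\mathcal H$ be the real $L^2$ space of the law of $W_0$, with norm $\|\cdot\|$. For each letter $a$, define a contraction $T_a$ of $\mathcal H$ by

$$(T_af)(W_1)=E[f(W_0)1\{z_1=a\}\mid W_1].$$

Operator representations of this kind appear in de Valk (1993) and Jaeger (2000).

For $u=a_1\cdots a_t$, put $T_u=T_{a_t}\cdots T_{a_1}$ and $v_u=T_u1$. The empty word has $v_\emptyset=1$. By the Markov property,

$$(T_uf)(W_t)=E[f(W_0)1\{z_{1:t}=u\}\mid W_t].$$

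Writing $P(u)=P(z_{1:t}=u)$, we obtain

$$P(u)=\langle v_u,1\rangle,\qquad\sum_{|u|=t}|\langle T_uf,1\rangle|\le E|f(W_0)|\le\|f\|.\tag{3.1.1}$$

Let $b$ be a word of length $m$. The event $z_{1:m}=b$ is determined by $(W_0,W_m)$. The density of this pair with respect to the product of its marginals is that of $(w_0,w_1)$. Therefore $T_b$ is an integral operator with kernel between $0$ and $\Lambda$. At most $Q_0$ of these operators are nonzero. It follows that

$$\sum_{|u|=t}\|v_u\|\le Q\qquad\text{for every }t\ge0.\tag{3.1.2}$$

Indeed, for $t\ge m$ write $u=u_0b$ and use $0\le T_bv_{u_0}\le\Lambda P(u_0)$. For $t<m$ there are at most $Q_0$ nonzero terms, each at most 1.

**Lemma 3.1.1.** *For each integer $j\ge1$ there is a subspace $V\subset\mathcal H$ containing $1$, of dimension at most $Q^{4j+2}$, such that*

$$\sum_{|u|=t}\operatorname{dist}(v_u,V)\le Q^{1-j^2}\qquad\text{for every }t\ge0.\tag{3.1.3}$$

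*Proof.* Put $r=Q^{2j+2}$. For $|b|=m$, the Hilbert–Schmidt norm of $T_b$ is at most $\Lambda$. Truncating its singular value decomposition gives $T_b=F_b+S_b$, where $F_b$ has rank at most $r$ and $S_b$ has operator norm at most $\Lambda/\sqrt r$. We take both to be zero when $T_b=0$. Thus

$$\sum_{|b|=m}\|S_b\|\le Q/\sqrt r=Q^{-j}.\tag{3.1.4}$$

Let $V$ be spanned by the vectors $v_u$ with $|u|<jm$ and by the ranges of the operators

$$T_{b_j}\cdots T_{b_{i+1}}F_{b_i},\qquad1\le i\le j,\quad|b_i|=\dots=|b_j|=m.$$

Its dimension is at most $jQ^j(m+r)\le Q^{4j+2}$.

For $t<jm$ the sum in (3.1.3) is zero. For $t\ge jm$, write $u=u_0b_1\cdots b_j$ with all $|b_i|=m$. Then

$$v_u=S_{b_j}\cdots S_{b_1}v_{u_0}+\sum_{i=1}^jT_{b_j}\cdots T_{b_{i+1}}F_{b_i}S_{b_{i-1}}\cdots S_{b_1}v_{u_0}.$$

The sum over $i$ belongs to $V$. By (3.1.2) and (3.1.4), the norms of the first term, added over $u$, total at most $(Q^{-j})^jQ$. ∎

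The dimension grows exponentially in $j$, whereas the error decays exponentially in $j^2$. This is the source of the factor $\exp\{C\sqrt{m\log n}\}$.

### 3.2 The number of distinguishable processes

It is tempting to replace each $T_a$ by its compression to $V$. However, the compressed operators need not satisfy the inequality in (3.1.1), so their errors might grow exponentially along the sample. We therefore use the finite-dimensional data only to sort processes into groups, and we compare actual members of a group with each other.

Write

$$\Gamma(Q,N)=\exp\{C_*(\log Q+\sqrt{\log Q\,\log N})\},$$

where $C_*$ is a sufficiently large absolute constant.

**Lemma 3.2.1.** *There is a set $\mathcal N_Q$ of probability laws on $(\mathcal A\cap\{1,\dots,Q\})^N$ with $\log|\mathcal N_Q|\le\Gamma(Q,N)$, such that for each process in $\mathcal B_Q$ some $P'\in\mathcal N_Q$ satisfies*

$$\sum_{|u|=N}|P(u)-P'(u)|\le2/N.\tag{3.2.1}$$

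*Proof.* Put

$$j=\left\lceil\sqrt{3+2\log N/\log Q}\right\rceil,\qquad d_*=Q^{4j+2},\qquad\eta=(d_*Q^6N^4)^{-1}.$$

For each process in $\mathcal B_Q$, fix a representation, a subspace $V$ as in Lemma 3.1.1, and an orthonormal basis $e_1=1,e_2,\dots,e_d$ of $V$. Consider the Gram matrix of the vectors

$$e_i,\quad T_ae_i\qquad(1\le i\le d,\ 1\le a\le Q).$$

Its entries lie in $[-1,1]$. The *signature* of the process consists of $d$ and these entries rounded down to multiples of $\eta$. The logarithm of the number of signatures is at most

$$\log d_*+d_*^2(Q+1)^2\log(3/\eta)\le\Gamma(Q,N).$$

Choose one process for each signature that occurs, and let $\mathcal N_Q$ consist of their laws on words of length $N$. It remains to prove (3.2.1) for two processes with the same signature.

Mark the objects of the second process by primes, and define the linear map $J:V\to V'$ by $Je_i=e_i'$. Corresponding Gram entries differ by at most $\eta$. Moreover, the absolute values of the coordinates of $f\in V$ sum to at most $\sqrt d\,\|f\|$. Expanding the squared norms therefore gives

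$$\|T_a'Jf-J\tilde f\|\le\|T_af-\tilde f\|+\sqrt{\eta d}\,(\|f\|+\|\tilde f\|)\qquad(f,\tilde f\in V).\tag{3.2.2}$$

Let $p_u$ be the orthogonal projection of $v_u$ on $V$, and put

$$\Delta_{u,a}=T_a'Jp_u-Jp_{ua}.$$

Since $T_av_u=v_{ua}$ and $T_a$ is a contraction,

$$\|T_ap_u-p_{ua}\|\le\operatorname{dist}(v_u,V)+\operatorname{dist}(v_{ua},V).$$

Combining this with (3.1.2), (3.1.3) and (3.2.2), we find that for every $t$,

$$\sum_{|u|=t}\sum_a\|\Delta_{u,a}\|\le(Q+1)\left(Q^{1-j^2}+Q\sqrt{\eta d_*}\right)\le2N^{-2}.\tag{3.2.3}$$

Because $e_1=1$ and $e_1'=1$, we have $Jp_\emptyset=1$ and $\langle Jp_u,1\rangle=\langle v_u,1\rangle=P(u)$. Thus, for $u=a_1\cdots a_N$, telescoping gives

$$P'(u)-P(u)=\sum_{t=0}^{N-1}\left\langle T'_{a_{t+2}\cdots a_N}\,\Delta_{a_1\cdots a_t,\,a_{t+1}},\,1\right\rangle .$$

Take absolute values and sum over $u$. In the term with index $t$, sum first over $a_{t+2},\dots,a_N$, using (3.1.1) for the second process. Then apply (3.2.3). Each of the $N$ terms contributes at most $2N^{-2}$. ∎

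### 3.3 The estimator

For later use we allow indirect observation. Given $(z_t)$, let the observations $o_t$ be independent, with the law of $o_t$ a known function of $z_t$. We refer to this as the observation channel. In the discrete case $o_t=z_t$.

Fix a probability $\mu$ on $\mathcal A$ with $\mu(a)\ge2^{-a}$. Define a law $M$ on $\mathcal A^N$ by the following experiment.

1. Choose $Q\ge2$ with probability $1/\{Q(Q-1)\}$, and independently choose $l\ge1$ with probability $2^{-l}$.
2. Choose $P'$ uniformly from $\mathcal N_Q$. Draw a word from $P''=(P'+U)/2$, where $U$ is uniform on $(\mathcal A\cap\{1,\dots,Q\})^N$.
3. Independently at each position, with probability $2^{-l}$, replace the letter by a draw from $\mu$.

Let $\bar M$ be the image of $M$ under the observation channel. Let $\bar M_t(\cdot\mid\cdot)$ be the conditional law under $\bar M$ of coordinate $t+1$ given the first $t$ coordinates. Our estimate of the conditional distribution of $o_{n+1}$ is

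$$\hat p=\frac1N\sum_{t=0}^n\bar M_t(\cdot\mid o_{n-t+1:n}).\tag{3.3.1}$$

The averaging in (3.3.1) follows Yang and Barron (1999) and, for dependent data, Han, Jiang and Wu (2024). The division of the error below into a memory term and a coding term is also taken from the latter paper.

**Lemma 3.3.1.** *Let $(z_t)$ satisfy (2.1.3) with $Ee^{z_0}\le C_0$. Let $(z_t')$ be a moving function of the same base that satisfies Definition 3.1.1 with that base, and let $P(z_0\ne z_0')\le\epsilon\le1$. Then*

$$E\,D\big(P(o_{n+1}\in\cdot\mid o_{\le n})\,\big\|\,\hat p\big)\le C\left\{\epsilon\log\frac e\epsilon+\frac{\Gamma(Q,N)}N\right\},\tag{3.3.2}$$

*where $C$ depends only on $C_0$.*

*Proof.* By convexity, stationarity and the chain rule, $N$ times the left side of (3.3.2) is at most

$$\sum_{t=0}^nE\,D\big(P(o_{t+1}\in\cdot\mid o_{\le t})\,\|\,\bar M_t(\cdot\mid o_{1:t})\big)=E\,D\big(P(o_{1:N}\in\cdot\mid o_{\le0})\,\|\,\bar M\big).$$

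By data processing, this is at most

$$E\,D\big(P(z_{1:N}\in\cdot\mid w_{\le0})\,\|\,M\big)=I(z_{1:N};w_{\le0})+D(P_z\|M),\tag{3.3.3}$$

where $P_z$ is the law of $z_{1:N}$.

Since $\Gamma(Q,N)\ge\log(eN)$, we may assume that $\epsilon\ge1/N$. Choose $l$ with $\epsilon/4<2^{-l}\le\epsilon/2$, and put

$$k(a\mid a')=(1-2^{-l})1\{a=a'\}+2^{-l}\mu(a),\qquad\lambda=-E\log k(z_0\mid z_0').$$

The inequality $z\le\log(1/\epsilon)+\epsilon e^z$ gives $E[z_01\{z_0\ne z_0'\}]\le\epsilon\log(1/\epsilon)+C_0\epsilon$. Hence

$$H(z_0\mid z_0')\le\lambda\le\epsilon+\epsilon\log(4/\epsilon)+E[z_01\{z_0\ne z_0'\}]\le C\epsilon\log(e/\epsilon).\tag{3.3.4}$$

Also, $H(z_0)\le-E\log\mu(z_0)\le C_0$.

Consider the first term of (3.3.3). The Markov property gives $I(w_{1:N};w_{\le0})=I(w_1;w_0)\le\log\Lambda$. For $m<t\le N$, the variable $z_t'$ is a function of $w_{1:N}$. Consequently,

$$I(z_{1:N};w_{\le0})\le I(w_{1:N};w_{\le0})+H(z_{1:N}\mid w_{1:N})\le\log\Lambda+mC_0+N\lambda.\tag{3.3.5}$$

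For the second term, let $P_{z'}$ be the law of $z'_{1:N}$ and choose $P'\in\mathcal N_Q$ as in Lemma 3.2.1. Split $P_{z'}$ into $\min(P_{z'},P')$ and a remainder of mass at most $1/N$. Compare these parts with $P'/2$ and $U/2$ respectively. Since $U\ge Q^{-N}$ on its support, the log-sum inequality gives

$$D(P_{z'}\|P'')\le\log2+\log Q.$$

The divergence of the joint law of $(z'_{1:N},z_{1:N})$ from $P''(u')\prod_tk(u_t\mid u_t')$ is therefore at most $\log(2Q)+N\lambda$. The same bound holds for the second marginals. The second marginal of the comparison law is the component of $M$ indexed by $(Q,l,P')$, and its weight is at least $(4NQ^2|\mathcal N_Q|)^{-1}$. Thus

$$D(P_z\|M)\le\log(8NQ^3)+\Gamma(Q,N)+N\lambda.\tag{3.3.6}$$

As $m\le Q$ and $\Lambda\le Q$, the lemma follows from (3.3.3)–(3.3.6). ∎

*Proof of Theorem 2.2.1.* Take $o_t=z_t$, and let $\hat g$ be the conditional mean of $y$ given $x=x_{n+1}$ under $\hat p$. By Pinsker's inequality and the chain rule, $E(\hat g-g_{n+1})^2$ is at most twice the left side of (3.3.2).

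Apply Lemma 3.3.1 with $z_t'$ the minimizer in (2.1.4), $\epsilon=\nu(m)$, $C_0=e^q$ and $Q=\lceil\Lambda\rceil q^m$. Since $m\le\log n$, we have $\Gamma(Q,N)\le\exp\{C\sqrt{m\log n}\}$. ∎

*Proof of the upper bounds in Theorem 2.2.2.* Part (I) is immediate. For (II) and (III), take $m=\lfloor b\log n\rfloor$, with $b>0$ so small that the last term of (2.2.1) is at most $n^{-1/2}$. The first term is then $O(n^{-\rho b}\log n)$ in case (II) and $O((\log n)^{-a}\log\log n)$ in case (III). ∎

## 4 The case of a mixing base

We now prove the upper bound in Theorem 2.2.3.

### 4.1 The effect of omitted lags

For $i\ge1$, let $\beta(i)$ be the supremum over $T\ge i$ of the total variation distance between the law of $(z_{\le0},z_{i:T})$ and the product of its two marginals. Replace each $z_t$, $t\ge i$, by its best approximation based on $w_{\lceil i/2\rceil:t}$. This gives

$$\beta(i)\le\phi(\lceil i/2\rceil)+2\sum_{l\ge\lfloor i/2\rfloor}\nu(l)\le Ci^{-2},\tag{4.1.1}$$

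because $\phi$ is nonincreasing and (2.2.2) therefore implies $\phi(m)\le A^2/m^2$.

Two laws at total variation distance $\beta$ can be written as $(1-\beta)P_0+\beta P_1$ and $(1-\beta)P_0+\beta P_2$. Revealing the mixture label reduces a conditional entropy by an amount between zero and $\beta\log(e/\beta)$. Hence the conditional entropy of a $q$-valued coordinate given the others differs between the two laws by at most $\beta\log(eq/\beta)$. This is a classical version of the continuity argument of Alicki and Fannes (2004).

Apply it to the joint and product laws above, and use the chain rule in reverse time order. Uniformly in $T$,

$$I(z_{1:T};z_{\le0})=\sum_{i=1}^TI(z_i;z_{\le0}\mid z_{i+1:T})\le\sum_{i\ge1}\beta(i)\log\frac{eq}{\beta(i)}\le C.\tag{4.1.2}$$

Following Sharan et al. (2018), consider

$$\iota_l=H(z_0\mid z_{-l:-1})-H(z_0\mid z_{\le-1}).$$

This sequence is nonincreasing, and $\sum_{l=0}^L\iota_l=I(z_{1:L+1};z_{\le0})$. Pinsker's inequality and (4.1.2) yield

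$$E[g_t-E(y_t\mid X_t)]^2\le2\iota_L\le C/(L+1).\tag{4.1.3}$$

### 4.2 The sampling error

For a value $\xi$ of $X_t$, put $p_\xi=P(X_t=\xi)$ and $r_\xi=E[y_t1\{X_t=\xi\}]$. Let $\hat p_\xi$ and $\hat r_\xi$ be the corresponding averages over $L<t\le n$. Two summands at distance $i>L$ have covariance at most $2\beta(i-L)$ in absolute value. Both averages therefore have variance at most $C(L+1)/n$.

Let $\hat g_\xi=\hat r_\xi/\hat p_\xi$. Since $|\hat g_\xi|\le1$, for $p_\xi>0$ we have

$$|\hat g_\xi-r_\xi/p_\xi|\le\big(|\hat r_\xi-r_\xi|+|\hat p_\xi-p_\xi|\big)/p_\xi .$$

It follows that

$$E\big[1\{X_{n+1}=\xi\}(\hat g_\xi-r_\xi/p_\xi)^2\big]\le\min\left\{4p_\xi,\frac{C(L+1)}{np_\xi^2}\right\}\le C\left(\frac{\log n}n\right)^{1/3}.$$

There are at most $q^{L+1}\le qn^{1/4}$ values of $\xi$, so these terms total $o(1/\log n)$. Together with (4.1.3), this proves the upper bound in Theorem 2.2.3. ∎

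*Remark.* The order $1/L$ in (4.1.3) cannot be improved by assuming an i.i.d. base. Let $L\ge2$, and let $x_t$ be i.i.d. with $P(x_t=2)=1/L$. Put $\xi_t=1$ if $x_t=2$, and otherwise let $\xi_t$ be a fresh fair sign. Then $y_t=\xi_{t-1}\xi_t$ defines a moving function of order 1.

When $x_t=2$, the value $g_t$ is the product of the $y$'s observed since the previous 2. If none of $x_{t-L-1:t-1}$ equals 2, this product contains a fair sign independent of $X_t$. Hence every function of $X_t$ has mean squared distance at least $L^{-1}(1-1/L)^{L+1}\ge1/(8L)$ from $g_t$. The fast rates of Theorem 2.2.2 thus cannot be obtained by approximating $g_t$ with a regression on logarithmically many lags.

## 5 The continuous case

### 5.1 Signals observed with error

With continuously distributed regressors, no uniform rate exists without some regularity, even for i.i.d. data (Györfi et al. 2002, Theorem 3.1). We show that a normal measurement error supplies enough of it.

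**Assumption 5.1.1.** The observations are $y_t=s_t+u_t$, where $s_t=\Psi(w_t,w_{t-1},\dots)$ for a $\Lambda$-base and $|s_t|\le B$ for a known $B$. The $u_t$ are i.i.d. normal and independent of the base. They have mean zero and known variance, normalized to 1.

Now let $g_t=E(y_t\mid y_{\le t-1})$ and $s_t^{(m)}=E(s_t\mid w_{t-m:t})$.

**Theorem 5.1.1.** *There is an estimator $\hat g$ based on $y_{1:n}$, constructed from $B$ and $n$ alone, such that the following hold under Assumption 5.1.1 for sufficiently large $n$.*

(I) *If $s_t=s_t^{(m)}$ for a fixed $m\ge1$, then*

$$E(\hat g-g_{n+1})^2\le n^{-1}\exp\{C\sqrt{\log n\,\log\log n}\}.$$

(II) *If $E(s_t-s_t^{(m)})^2\le Ae^{-\rho m}$ for all $m$, then $E(\hat g-g_{n+1})^2\le n^{-\kappa}$ for some $\kappa>0$.*

*The constants and the threshold for $n$ depend only on $B,\Lambda,m$ in (I), and only on $B,\Lambda,A,\rho$ in (II).*

### 5.2 Reduction to the discrete case

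*Proof of Theorem 5.1.1.* Let $\varphi$ be the standard normal density, and let $\sigma$ be the sign of $y$. Expanding the last factor of $e^{sy}=e^{-B|y|}e^{(B+\sigma s)|y|}$ gives

$$\varphi(y-s)=\sum_{\sigma=\pm1}\sum_{j\ge0}p_{\sigma,j}(s)f_{\sigma,j}(y),\qquad|s|\le B,\tag{5.2.1}$$

where

$$p_{\sigma,j}(s)=c_je^{-s^2/2}(B+\sigma s)^j,\qquad f_{\sigma,j}(y)=\frac{1\{\sigma y>0\}\varphi(y)e^{-B|y|}|y|^j}{j!\,c_j},$$

and $c_j$ makes $f_{\sigma,j}$ a density. The $p_{\sigma,j}(s)$ are probabilities, and $\sum_jc_jr^j<\infty$ for every $r>0$.

Number the pairs $(-1,j)$ and $(1,j)$ as $2j+1$ and $2j+2$. Then, for $|s|,|s'|\le B$,

$$\sum_ae^ap_a(s)\le C_0,\qquad\sum_aa\,|p_a(s)-p_a(s')|\le C|s-s'|,\tag{5.2.2}$$

with constants depending only on $B$. The second bound follows by termwise differentiation.

Append independent uniform variables $U_t$ to the base. Let $z_t$ be the $U_t$-quantile of $(p_a(s_t))_a$, and let $\tilde z_t$ be the $U_t$-quantile of $(p_a(s_t^{(m)}))_a$. By (5.2.1), $(y_t)$ has the law obtained by passing $(z_t)$ through the known channel with densities $f_a$. Two quantiles differ with probability at most the sum of the absolute differences of the distribution functions. Hence (5.2.2) gives

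$$P(z_t\ne\tilde z_t)\le C\,E|s_t-s_t^{(m)}|.$$

Let $1\le m\le\log n$ and $G=\lceil m\log C_0+\log n\rceil$. Put $z_t'=\tilde z_t$ if $\tilde z_{t-m+1}+\dots+\tilde z_t\le G$, and put $z_t'=1$ otherwise. The $\tilde z_t$ are independent given the original base, so

$$P(z_t'\ne\tilde z_t)\le C_0^me^{-G}\le1/n.$$

The process $(z_t')$ is a moving function of order $2m$. Any $m$ consecutive values of it sum to at most $G+m$. Indeed, the values up to the last time at which the defining inequality holds sum to at most $G$, and the remaining values equal 1. So at most $\binom{G+m}m^2$ words of length $2m$ occur. Definition 3.1.1 therefore holds with

$$Q=\lceil\Lambda\rceil\binom{G+m}m^2,\qquad\log Q\le Cm\log\frac{e\log n}m.\tag{5.2.3}$$

Lemma 3.3.1 now applies with $\epsilon=\min\{1,\ n^{-1}+CE|s_t-s_t^{(m)}|\}$. In case (I), $\log Q=O(\log\log n)$. In case (II), take $m=\lfloor b\log n\rfloor$. By (5.2.3), we have $\Gamma(Q,N)\le n^{1/2}$ if $b$ is a sufficiently small constant. In both cases $\hat p$ has Kullback–Leibler error of the asserted order.

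It remains to pass to the mean. The true conditional density $p$ of $y_{n+1}$ is a mixture of the densities $\varphi(\cdot-s)$, $|s|\le B$. These mixtures are totally bounded in the Hellinger distance $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. From a fixed finite $1/n$-net of such mixtures, choose an element $\tilde p$ closest to $\hat p$, and let $\hat g$ be its mean.

Then $h(\tilde p,p)\le2h(\hat p,p)+1/n$ and $h(\hat p,p)^2\le D(p\|\hat p)$. By the Cauchy–Schwarz inequality,

$$|\hat g-g_{n+1}|\le2\sqrt{1+B^2}\;h(\tilde p,p).$$

This completes the proof. ∎

## Appendix

All the lower bounds come from one family of processes. Its use of hidden parities is in the spirit of Burton, Goulet and Meester (1993).

Let $x_t$ be i.i.d., equal to 2 with probability $p\in(0,1)$ and to each of 0 and 1 with probability $(1-p)/2$. Cut the time axis after each 2. Each resulting *run* consists of a binary word $v$, possibly empty, followed by a 2.

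Fix the following:

- an integer $L\ge2$ and a set $\mathcal L$ of word lengths, all at least $L$;
- for each length in $\mathcal L$, a set $S$ of positions within the run that includes the last position;
- a number $\delta\in(0,1]$ and a sign $\theta(v)$ for every word $v$.

Given $(x_t)$, the $y$'s of different runs are independent. If $|v|\notin\mathcal L$, the $y$'s of the run are independent fair signs. If $|v|\in\mathcal L$, their density with respect to independent fair signs is

$$1+\delta\,\theta(v)\prod_{s\in S}y_s.\tag{A.1}$$

Call this stationary law $P_\theta$. The probability that a run with $|v|\in\mathcal L$ ends at a given time is

$$\pi=p^2\sum_{l\in\mathcal L}(1-p)^l.$$

**Lemma A.** *If $n\delta^2\le2^{L-2}$, then $R_n(\{P_\theta\}_\theta)\ge\frac34\delta^2\pi$.*

*Proof.* Give the $\theta(v)$ independent fair signs as a prior. Consider the event, of probability $\pi$, that a run with word $v$, $|v|\in\mathcal L$, ends at time $n+1$. On this event,

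$$g_{n+1}=\delta\,\theta(v)\prod_{s\in S\setminus\{n+1\}}y_s .$$

Reveal the whole sequence $(x_t)$, all signs $\theta(v')$ with $v'\ne v$, the $y$'s of the current run before time $n+1$, and the $y$'s of the $n$ preceding runs. This includes the sample. Suppose $k$ of these preceding runs have word $v$. Then the information about $\theta(v)$ consists of $k$ independent signs with mean $\delta\theta(v)$.

Let $f_+$ and $f_-$ be the two possible laws of these signs. By the Cauchy–Schwarz inequality, the expected posterior variance of $\theta(v)$ is

$$\sum\frac{2f_+f_-}{f_++f_-}\ge\Big(\sum\sqrt{f_+f_-}\Big)^2=(1-\delta^2)^k\ge1-k\delta^2 .$$

Given the positions of the 2's, the other letters are independent fair bits, so $k$ has conditional mean at most $n2^{-L}$. The Bayes risk is therefore at least $\pi\delta^2(1-n\delta^22^{-L})$. ∎

For $\mathcal L=\{L,\dots,2L\}$ and $p=1/L$, we have

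$$\pi\ge1/(16L).\tag{A.2}$$

*Proof of the lower bound in Theorem 2.2.3.* Take $\mathcal L$ and $p$ as in (A.2), with $L=\lceil\log_2(4n)\rceil$ and $\delta=1$. Let $S$ be the whole run. Lemma A gives the bound $c/\log n$, so it remains to check 1-dependence.

Condition on $(x_t)$ and delete $y_0$. By (A.1), the remaining $y$'s of the run containing time 0 are independent fair signs. Hence $(y_t)_{t\le-1}$ and $(y_t)_{t\ge1}$ are conditionally independent. The conditional law of the former depends only on $(x_t)_{t\le-1}$, and that of the latter only on $(x_t)_{t\ge0}$. Since the $x_t$ are independent, $(z_t)$ is 1-dependent.

Finally, every 1-dependent process belongs to $\mathcal M$. Taken as its own base, it has $\nu\equiv0$ and $\phi(m)=0$ for $m\ge2$. ∎

*Proof of the lower bound in Theorem 2.2.2 (I).* The classes increase with $m$, so after a change of $c$ it suffices to treat $m\le(\log_2n)/20$. Put

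$$j=\left\lfloor\sqrt{\frac{\log_2n}{5m}}\right\rfloor\ge2,\qquad L=jm-1,\qquad p=\frac1L,\qquad\delta^2=\frac{2^{L-2}}n .$$

Take $\mathcal L=\{L\}$ and $S=\{m,2m,\dots,jm\}$. Let $\delta_0=(j2^L)^{-j}$. Since $j\le2^L$ and $L+4jL\le5j^2m\le\log_2n$, we have $\delta\le\delta_0$. Also $L\ge c\sqrt{m\log n}$. For large $n$, Lemma A gives a risk of at least

$$\frac{c\,2^L}{nL^2}\ge n^{-1}\exp\{c\sqrt{m\log n}\}.$$

We must show that each $P_\theta$ is a moving function of order $m$ of an i.i.d. base. Let $w_s$ have the following independent components: the letter $x_s$, two fair signs $\xi_s$ and $\eta_s$, a uniform variable $U_s$, and a label $(i_s,v_s)$ uniform on $\{1,\dots,j\}\times\{0,1\}^L$. Call time $s$ *linked* if all of the following hold:

1. $x_{s-m+1:s}$ is the $i_s$-th segment of length $m$ of the word $v_s$ followed by 2.
2. If $i_s=1$, then $x_{s-m}=2$. If $i_s>1$, then the label at $s-m$ is $(i_s-1,v_s)$.
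3. If $i_s=j$, then $U_s\le\delta/\delta_0$.

At an unlinked time put $y_s=\eta_s$. At a linked time put

$$y_s=\begin{cases}\xi_s&\text{if }i_s=1,\\ \xi_{s-m}\xi_s&\text{if }1<i_s<j,\\ \theta(v_s)\,\xi_{s-m}&\text{if }i_s=j.\end{cases}$$

Then $z_s$ is a function of $w_{s-m:s}$.

Condition on everything except the $\xi$'s and $\eta$'s. A finite product of distinct $y$'s has nonzero mean only if all its times are linked and all its $\xi$'s cancel. The sign $\xi_s$ can occur only in $y_s$ and $y_{s+m}$. Thus the times must form a union of *complete chains*, meaning $j$ linked times at spacing $m$ with labels $(1,v),\dots,(j,v)$. The product over a complete chain is $\theta(v)$.

By conditions 1 and 2, a complete chain occupies exactly the positions $S$ of a run with word $v$ of length $L$. Given $(x_t)$ alone, each such run carries a complete chain with probability $\delta_0\cdot\delta/\delta_0=\delta$, independently of the other runs. Consequently all product moments of the $y$'s given $(x_t)$ agree with those under (A.1). The constructed process has law $P_\theta$. ∎

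*Proof of the lower bounds in Theorem 2.2.2 (II) and (III).* Take $\mathcal L=\{L,\dots,2L\}$, and let $S$ be the whole run. Use the i.i.d. base $w_s=(x_s,\eta_s,U_s)$, with components as above.

If a run with $|v|\in\mathcal L$ ends at $s$ and $U_s\le\delta$, let $y_s$ be $\theta(v)$ times the product of the $\eta$'s at the earlier positions of the run. Otherwise let $y_s=\eta_s$. This process has law $P_\theta$, and

$$\nu(m)\le\delta\pi\ \text{ for all }m,\qquad\nu(m)=0\ \text{ for }m>2L.\tag{A.3}$$

For (II), take $p=1/L$ and $\delta=e^{-2\rho L}$, where $L\ge2$ is the smallest integer for which $n\delta^2\le2^{L-2}$. By (A.3), the processes belong to the class. Lemma A and (A.2) give

$$R_n(\mathcal P)\ge\frac c{\log n}\,n^{-4\rho/(4\rho+\log2)} .$$

Hence any $\kappa_2$ strictly between $4\rho/(4\rho+\log2)$ and 1 will do.

For (III), take $\delta=1$ and $L=\lceil\log_2(4n)\rceil$. By (A.2) and continuity, we can choose $p\le1/L$ so that

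$$\pi=\min\{1/(16L),\ (2L+1)^{-a}\}.$$

Again (A.3) shows that the processes belong to the class. Since $a\ge1$, Lemma A gives $R_n(\mathcal P)\ge c(\log n)^{-a}$. ∎

## References

Aaronson, J., D. Gilat, M. Keane, and V. de Valk, 1989, An algebraic construction of a class of one-dependent processes, *Ann. Prob.* **17**, 128–43.

Alicki, R., and M. Fannes, 2004, Continuity of quantum conditional information, *J. Phys. A* **37**, L55–7.

Alquier, P., and O. Wintenberger, 2012, Model selection for weakly dependent time series forecasting, *Bernoulli* **18**, 883–913.

Bierens, H. J., 1987, Kernel estimators of regression functions, in T. F. Bewley (ed.), *Advances in econometrics: Fifth World Congress*, Vol. I, Cambridge University Press, 99–144.

Bierens, H. J., 1988, ARMA memory index modeling of economic time series, *Econometric Theory* **4**, 35–59.

Burton, R. M., M. Goulet, and R. Meester, 1993, On 1-dependent processes and $k$-block factors, *Ann. Prob.* **21**, 2157–68.

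Cover, T. M., and J. A. Thomas, 2006, *Elements of information theory*, 2nd ed., Wiley, Hoboken.

de Valk, V., 1993, Hilbert space representations of $m$-dependent processes, *Ann. Prob.* **21**, 1550–70.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk, 2002, *A distribution-free theory of nonparametric regression*, Springer, New York.

Han, Y., T. Jiang, and Y. Wu, 2024, Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes, *Proc. 37th Conference on Learning Theory*.

Hong, S. Y., and O. Linton, 2016, Asymptotic properties of a Nadaraya-Watson type estimator for regression functions of infinite order, arXiv:1604.06380.

Jaeger, H., 2000, Observable operator models for discrete stochastic time series, *Neural Computation* **12**, 1371–98.

Morvai, G., S. Yakowitz, and L. Györfi, 1996, Nonparametric inference for ergodic, stationary time series, *Ann. Statist.* **24**, 370–9.

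Ornstein, D. S., 1978, Guessing the next output of a stationary process, *Israel J. Math.* **30**, 292–6.

Sharan, V., S. Kakade, P. Liang, and G. Valiant, 2018, Prediction with a short memory, *Proc. 50th ACM Symposium on Theory of Computing*.

Shields, P. C., 1993, Universal redundancy rates do not exist, *IEEE Trans. Inf. Theory* **39**, 520–4.

Yang, Y., and A. Barron, 1999, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27**, 1564–99.
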